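\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand\X{\mathbb{X}}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\eps{\epsilon}
\newcommand\LN{L^{\mathrm{NN}}}
\newcommand\diam{\operatorname{diam}}
\newcommand{\myparagraph}[1]{{\vspace*{0.1in}\noindent{\bf #1~}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Denoising with an unknown parameter:\\ How many candidates are needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that $n$ points, some of them outliers, sample a hidden compact set $K$
in a metric space. Under a sampling condition with a density parameter $k$ and
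a noise level $\eps$, the Declutter algorithm of Buchet, Dey, Wang and Wang
recovers $K$ within Hausdorff distance $7\eps$, provided that it is told $k$.
We determine how far this need for $k$ can be reduced. An algorithm that knows
neither $k$ nor $\eps$ may return a list of candidates, one of which must be
within $C\eps$ of $K$. We bound the length of the shortest such list, in the
worst case over samples and over metric spaces with compact closed balls.

For every fixed $C>2$, the length is $\Theta(\log n)$ if the sampling condition
uses the root mean square distance to the $k$ nearest neighbors. It is
$\Theta(\sqrt n)$ if the condition uses the distance to the $k$-th nearest
neighbor, and in that case it is within $4$ of $\sqrt{3n}$ whenever $C\geq57$.
At $C=2$ the two lengths jump to $\Theta(n)$ and $\Theta(n/\log n)$, and for
fixed $C<2$ both are at least exponential in $n$. For $C\neq2$, lower bounds of
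these orders already hold on the real line, for samples that are uniform at the
unknown value of $k$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Any method that removes outliers has to decide how many points it takes for a
cluster to count as signal. In the framework of Buchet, Dey, Wang and
Wang~\cite{BDWW}, this decision is an integer $k$. A point set $P$ is an
$\eps$-noisy sample of a ground truth $K$ if the points of $K$ have their $k$
nearest neighbors at distance about $\eps$ or less, while points far from $K$
have their $k$ nearest neighbors correspondingly far away. Given $k$, their
algorithm {\sf Declutter} returns a subset of $P$ within Hausdorff distance
$7\eps$ of $K$. The guarantee is the same whether the distance to the neighbors
is measured by its root mean square, the \emph{$k$-distance}, or by its
maximum, the \emph{$k$-th NN-distance}.

Their second algorithm needs no parameter, but it assumes that the sample is
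uniform at the unknown $k=2^{i_0}$ and, near $K$, at every larger power of two.
They argue with an example that some assumption is needed. They also remark
that a guarantee from uniformity at a single scale would be preferable, and
leave parameter-free denoising under more general sampling conditions open.

A user who cannot make such assumptions will produce several outputs and choose
among them. Running {\sf Declutter} for every $k$ gives $n=|P|$ candidates, one
of which is within $7\eps$ of the ground truth. We are not aware of a better
bound in the literature, or of any lower bound that grows with $n$.

\myparagraph{New work.}
We determine how many candidates are needed for one of them to be within $C\eps$
of the ground truth. We call $C$ the \emph{accuracy}. The table gives the worst
case over samples of at most $n$ points in metric spaces with compact closed
balls. Here $C$ is fixed, and the hidden constants may depend on it.

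\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\hline
Accuracy & $k$-distance & $k$-th NN-distance & \\
\hline
$C<2$ & at least $2^{\Omega(n)}$ & at least $2^{\Omega(n)}$
  & Proposition~\ref{prop:below}\\
$C=2$ & $\Theta(n)$ & $\Theta(n/\log n)$ & Theorem~\ref{thm:two}\\
$C>2$ & $\Theta(\log n)$ & $\Theta(\sqrt n)$
  & Theorems~\ref{thm:rms} and~\ref{thm:nn}\\
$C\geq57$ & $\Theta(\log n)$ & $\sqrt{3n}\pm4$
  & Theorems~\ref{thm:rms} and~\ref{thm:nn}\\
\hline
\end{tabular}
\end{center}

Accuracy $2$ is the best that a single output can guarantee even when $k$ is
known. So any fixed slack over this optimum makes almost all of the $n$
candidates unnecessary. How many remain depends on the choice of distance, which
plays no role in the guarantee of {\sf Declutter}. For fixed $C>2$, naming a
good candidate takes $\log\log n+O(1)$ bits in one model and
$\frac12\log n+O(1)$ bits in the other.

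Section~\ref{sec:rms} treats the $k$-distance and gives the whole trade-off:
with a fixed number $\ell$ of candidates, the best accuracy is
$\Theta(n^{1/\ell})$. The lower bound uses uniform samples on the line. In
particular, under uniformity at a single scale, every parameter-free algorithm
with one output has worst-case error $\Omega(n)\,\eps$.

Our main result, in Section~\ref{sec:nn}, concerns the $k$-th NN-distance.
Distant clusters of sizes $1,2,3,\dots$ force about $\sqrt{2n}$ candidates. We
show that nesting the clusters forces $\sqrt{3n}-4$, and that for $C\geq57$ no
metric space forces more than $\sqrt{3n}+2$. Section~\ref{sec:two} treats the
threshold $C=2$.

The lower bounds allow arbitrary subsets of the ambient space as candidates and
unlimited computation. The upper bounds use the ambient space. If only the
distances within $P$ are available, the same lengths are achieved by subsets of
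$P$ with accuracy $2C+1$. Thus the accuracy $7$ of {\sf Declutter} can be kept
with $O(\log n)$ or $O(\sqrt n)$ candidates, depending on the model.

\myparagraph{Remark.}
Returning a list when the answer cannot be identified is a familiar idea. It is
used for clustering by Balcan, Blum and Vempala~\cite{BBV} and for robust
estimation by Charikar, Steinhardt and Valiant~\cite{CSV}, under assumptions
different from ours. Our list of length about $\sqrt{3n}$ consists of $P$ and of
prefixes of one sequence of points. Sequences with good prefixes go back to
Gonzalez~\cite{Gonzalez} and to Mettu and Plaxton~\cite{MP}, and from the latter
we borrow the idea of placing a point by descending through geometrically
shrinking balls. The greedy selection in Lemma~\ref{lem:vitali} is the
Vitali-type argument behind {\sf Declutter} and the density nets of Chan, Dinitz
and Gupta~\cite{CDG}. Finally, one can avoid choosing $k$ by keeping all its
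values in a bifiltration, for which sparse approximations are
known~\cite{Alonso,LM}. Those results bound the size of a simplicial complex,
whereas we count the ground truths that a sample leaves possible.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $(\X,d)$ is a metric space whose closed balls $B(x,r)$ are compact,
such as a Euclidean space or a finite metric space. The input is a set
$P\subseteq\X$ of $n$ distinct points. We write $\delta_H$ for the Hausdorff
distance. Logarithms are in base two unless another base is shown.

\myparagraph{Sampling condition.}
Let $p_i(x)$ be the $i$-th nearest neighbor of $x$ in $P$, so that $p_1(x)=x$ if
$x\in P$. For $1\leq k\leq n$, the $k$-distance~\cite{CCM} and the $k$-th
NN-distance are
\[
d_{P,k}(x)=\Big(\frac1k\sum_{i=1}^k d(x,p_i(x))^2\Big)^{1/2}
\qquad\text{and}\qquad r_k(x)=d(x,p_k(x)).
\]
We write $g_k$ for either one. It is $1$-Lipschitz, nondecreasing in $k$, and at
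least the average distance to the $k$ nearest neighbors. The next definition is
the sampling condition of \cite[Section~2 and Appendix~D]{BDWW}, which derives
from~\cite{BCDFOW}. We phrase it from the point of view of a fixed sample.

\begin{definition}\label{def:expl}
An \emph{explanation} of $P$ is a triple $(k,K,\eps)$, with $1\leq k\leq n$,
$K\subseteq\X$ nonempty and compact, and $\eps>0$, such that
\begin{enumerate}\itemsep0pt
\item $\forall x\in K,\ g_k(x)\leq\eps$;
\item $\forall x\in\X,\ d(x,K)\leq g_k(x)+\eps$.
\end{enumerate}
It is \emph{uniform} if moreover $g_k(p)\geq\eps/2$ for all $p\in P$.
\end{definition}

In the terminology of~\cite{BDWW}, $P$ is then an $\eps$-noisy sample of $K$,
respectively a uniform $(\eps,2)$-noisy sample of $K$.

\myparagraph{Lists.}
A \emph{candidate} is a nonempty compact subset of $\X$. Compactness costs
nothing, since taking closures preserves Hausdorff distances.

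\begin{definition}\label{def:list}
A candidate $Q$ \emph{serves} $(k,K,\eps)$ with accuracy $C>0$ if
$\delta_H(Q,K)\leq C\eps$. A list of candidates is \emph{$C$-accurate} if every
explanation of $P$ is served with accuracy $C$ by one of its members. We denote
by $L_C(n)$ the supremum, over all $\X$ and all $P$ with $|P|\leq n$, of the
length of a shortest $C$-accurate list for the $k$-distance. We denote by
$\LN_C(n)$ the same quantity for the $k$-th NN-distance.
\end{definition}

Two explanations $(k,K,\eps)$ and $(k',K',\eps')$ are \emph{$C$-incompatible} if
$\delta_H(K,K')>C(\eps+\eps')$. By the triangle inequality, no candidate serves
both with accuracy $C$.

\myparagraph{Known parameter.}
Define
\[
S(k,e)=\{x\in\X: g_k(x)\leq e\},\qquad
e_k=\sup_{x\in\X}\,\min_{y\in\X}\,\max\{g_k(y),\ d(x,y)-g_k(x)\}.
\]
Since balls are compact, $S(k,e)$ is compact and the minimum is attained. Taking
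$y=p_1(x)$ shows that $e_k\leq\diam P$ and $e_1=0$. Note that $S(1,e_1)=P$. For
$k\geq2$ we have $e_k>0$, because $g_k$ is at least half the smallest distance
between two points of $P$.

\begin{lemma}\label{lem:known}
Let $e\geq e_k$. For every $x\in\X$ there is $y\in S(k,e)$ with
$d(x,y)\leq g_k(x)+e$. Every explanation $(k,K,\eps)$ satisfies $\eps\geq e_k$
and $\delta_H(S(k,e),K)\leq e+\eps$.
\end{lemma}
\begin{proof}
The first claim is the definition of $e_k$. Choosing for $y$ a nearest point to
$x$ in $K$ shows that $e_k\leq\eps$. A point of $K$ is within $\eps+e$ of
$S(k,e)$ by the first claim and Condition~1. A point of $S(k,e)$ is within
$e+\eps$ of $K$ by Condition~2.
\end{proof}

Hence $S(k,e_k)$ serves, with accuracy $2$, all explanations with parameter $k$.
In particular, $L_2(n)\leq n$ and $\LN_2(n)\leq n$.

\myparagraph{Using only the input points.}
Given an explanation $(k,K,\eps)$, let $K'=\{p\in P:d(p,K)\leq\eps\}$. Every
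point of $K$ is within $\eps$ of $P$, so $\delta_H(K,K')\leq\eps$. As $g_k$ is
$1$-Lipschitz, $(k,K',2\eps)$ is an explanation of $P$ in the finite metric
space $P$. Therefore a $C$-accurate list for the ambient space $P$ is
$(2C+1)$-accurate for $\X$.

\section{Lists for the \texorpdfstring{$k$}{k}-distance}
\label{sec:rms}

In this section $g_k=d_{P,k}$. The first lemma says that explanations with
comparable parameters have nearby ground truths. The reason is that a cluster
holding a fixed fraction of $k$ points lowers the $k$-distance by a fixed
factor, which Condition~2 forbids far from $K$.

\begin{lemma}\label{lem:compare}
If $(k,K,\eps)$ and $(k',K',\eps')$ are explanations of $P$ and $k'\leq k$, then
\[
\delta_H(K,K')\leq\Big(\frac{6k}{k'}-4\Big)\max\{\eps,\eps'\}.
\]
\end{lemma}
\begin{proof}
Rescale so that $\max\{\eps,\eps'\}=1$, and put $\theta=k'/k$. For $x\in K$ we
have $d(x,K')\leq d_{P,k'}(x)+1\leq d_{P,k}(x)+1\leq2$.

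Now let $x\in K'$, let $y$ be a nearest point to $x$ in $K$, and put $D=d(x,y)$.
We may assume $D>2$. Let $N'$ be the set of $k'$ nearest neighbors of $x$, let
$N$ be the set of $k$ nearest neighbors of $y$, and let $I=N\cap N'$. Each
$p\in I$ satisfies $d(p,x)^2+d(p,y)^2\geq D^2/2>2$. By Condition~1 for both
explanations,
\[
\sum_{p\in N\setminus I}d(p,y)^2\leq k+k'-2|I|\leq2\,|N\setminus I|.
\]
The set $N\setminus I$ has at least $k-k'$ points. Let $R$ consist of the $k-k'$
of them closest to $y$. Then $\sum_{p\in R}d(p,y)^2\leq2(k-k')$, and Minkowski's
inequality gives $\sum_{p\in R}d(p,x)^2\leq(k-k')(D+\sqrt2)^2$. Since $N'\cup R$
has $k$ points, Condition~2 yields
\[
(D-1)^2\leq d_{P,k}(x)^2\leq\theta+(1-\theta)(D+\sqrt2)^2.
\]
Subtracting $1$ and dividing by $D$, we get
$D-2\leq(1-\theta)(D+2\sqrt2+1/D)\leq(1-\theta)(D+4)$. This rearranges to
$D\leq6/\theta-4$.
\end{proof}

The next lemma shows that the linear dependence on $k/k'$ is attained, and at
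many scales at once.

\begin{lemma}\label{lem:line}
Let $C>0$, and let $m\geq0$ and $\lambda\geq4\lceil C\rceil+5$ be integers.
There is a set of at most $4\lambda^m$ points in $\X=\R$ that has $m+1$ pairwise
$C$-incompatible uniform explanations, with parameters $k_i=2\lambda^i$ for
$0\leq i\leq m$.
\end{lemma}
\begin{proof}
Put $A=\lceil C\rceil$. Place blocks $I_m,\dots,I_0$ from left to right, where
$I_i$ consists of $k_i$ consecutive integers and the distance between $I_i$ and
$I_{i-1}$ is $Ak_i$. Their union $P$ has at most $4\lambda^m$ points. Let
\[
K_i=I_m\cup\dots\cup I_i,\qquad
\eps_i=\sqrt{(k_i^2-1)/3}\in\big[k_i/2,\ k_i/\sqrt3\,\big].
\]
We check that $(k_i,K_i,\eps_i)$ is a uniform explanation, writing $k=k_i$.

The mean squared distance from a real number to $k$ distinct integers is at
least $(k^2-1)/12=\eps_i^2/4$, which gives uniformity. A point $x\in K_i$
belongs to a run of $k$ consecutive integers in $P$. Hence
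$d_{P,k}(x)^2\leq(k-1)(2k-1)/6\leq\eps_i^2$, which is Condition~1.

Let $b=\max K_i$. If $x\leq b$, then $d(x,K_i)=d(x,P)\leq d_{P,k}(x)$. Suppose
$x>b$. Fewer than $k/(\lambda-1)$ points of $P$ lie to the right of $b$, and
they are within $\sum_{j=1}^i(Ak_j+k_{j-1})\leq2(A+1)k$ of $b$. Therefore
\[
d_{P,k}(x)\geq\frac1k\sum_{j=1}^k\big(x-p_j(x)\big)
\geq x-b-\frac{2(A+1)k}{\lambda-1}\geq d(x,K_i)-\frac k2,
\]
which gives Condition~2. Finally, for $j<i$ we have
$\delta_H(K_i,K_j)\geq Ak_i$, whereas
$\eps_i+\eps_j\leq(1+1/\lambda)k_i/\sqrt3<k_i$.
\end{proof}

\begin{theorem}\label{thm:rms}
For all $C>2$ and $n\geq4$,
\[
1+\left\lfloor\frac{\log(n/4)}{\log(4C+9)}\right\rfloor
\ \leq\ L_C(n)\ \leq\
1+\left\lfloor\frac{\log n}{\log((C+4)/6)}\right\rfloor .
\]
The lower bound holds on the real line, even if only uniform explanations have
to be served.
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:line} with
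$\lambda=4\lceil C\rceil+5\leq4C+9$. For the upper bound, put $\beta=(C+4)/6$
and split $\{1,\dots,n\}$ into the ranges $[\beta^i,\beta^{i+1})$. In each
nonempty range choose $k^*$ with $e_{k^*}$ smallest, and put
$Q=S(k^*,e_{k^*})$ in the list. If $(k,K,\eps)$ is an explanation with $k$ in
that range, then $\eps\geq e_k\geq e_{k^*}$. So $(k^*,Q,\eps)$ is an explanation
by Lemma~\ref{lem:known}, and Lemma~\ref{lem:compare} gives
$\delta_H(Q,K)\leq(6\beta-4)\eps=C\eps$.
\end{proof}

Read in the other direction, these bounds say that $\ell$ candidates always
achieve accuracy $6n^{1/\ell}$, and cannot guarantee any accuracy
$C\leq\frac14\big((n/4)^{1/\ell}-9\big)$. For $\ell=1$ we may apply
Lemma~\ref{lem:line} with $m=1$ and with $\lambda$ the least admissible power of
two. So if $P$ is only promised to be a uniform $(\eps,2)$-noisy sample for some
$k=2^{i_0}$, a single parameter-free output has error $\Omega(n)\,\eps$ in the
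worst case.

\section{Lists for the \texorpdfstring{$k$}{k}-th NN-distance}
\label{sec:nn}

In this section $g_k=r_k$. A cluster of $k-1$ points may now lie arbitrarily far
from the ground truth, so there is no analog of Lemma~\ref{lem:compare}.

\begin{theorem}\label{thm:nn}
For all $n\geq1$:
\begin{enumerate}\itemsep0pt
\item[(i)] $\LN_C(n)\geq\sqrt{3n}-4$ for every $C>0$;
\item[(ii)] $\LN_C(n)\leq\sqrt{3n}+2$ for every $C\geq57$;
\item[(iii)] $\LN_{2+\delta}(n)=O\big(\sqrt{n\,\delta^{-1}\log(2/\delta)}\big)$
for $0<\delta\leq1$, with an absolute constant.
\end{enumerate}
\end{theorem}

Both upper bounds come from Algorithm {\sf Sweep}. It has two constants
$\mu\in(0,1)$ and $\alpha>2\tau$, where $\tau=(1+\mu)/(1-\mu)$. It processes a
finite sequence of \emph{steps} $(k,\eps)$ with $k\geq2$ and $\eps\geq e_k$. We
call $\eps$ the \emph{scale} of the step. We require that $k$ never increases
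along the sequence, and that any two distinct scales differ by a factor of at
least $1/\mu$. The scales may go up and down.

The algorithm maintains a set of \emph{markers}. A marker $a$ has a position
$x_a$ and a radius $\rho_a$, and its ball $B(x_a,\rho_a)$ contains at least $k$
input points. When a smaller scale arrives, the marker moves to a smaller ball
nearby. Markers are never deleted.

\begin{algorithm}[ht]
\caption{{\sf Sweep}}
\DontPrintSemicolon
\KwData{Point set $P$, sequence of steps, constant $\alpha$}
start with no markers\;
\ForEach{step $(k,\eps)$}{
  \ForEach{marker $a$ with $\rho_a>\eps$}{
    move $x_a$ to a point of $S(k,\eps)$ at distance at most $\rho_a+\eps$\;
    $\rho_a\longleftarrow\eps$\;
  }
  \While{some $x\in S(k,\eps)$ is farther than $\alpha\eps$ from all markers}{
    create a marker with position $x$ and radius $\eps$\;
  }
}
\end{algorithm}

\paragraph*{Proof for Theorem~\ref{thm:nn}.}
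Lemma~\ref{lem:nested} gives the lower bound. Lemma~\ref{lem:markers} shows that
markers travel little and stay apart. Lemma~\ref{lem:count} then bounds the
number of values of $k$ at which markers are created, and this is where the
constant $\sqrt3$ reappears. Lemma~\ref{lem:phase} shows that two snapshots per
marker suffice for an accuracy close to $2$.

\begin{lemma}\label{lem:nested}
For every $C>0$ and every integer $M\geq1$, there is a metric space $\X=P$ with
$3M^2+2M$ points that has $3M$ pairwise $C$-incompatible explanations.
\end{lemma}
\begin{proof}
Fix $\lambda>4C+2$. For each odd $u$ with $1\leq u<2M$ we build a \emph{group}
in its own copy of the real line. It has a \emph{core} of $u+1$ points in
$[0,1]$. For each $j\in\{u,2u,4u,\dots\}$ with $j\leq2M$, it also has a
\emph{satellite} $T_j$ of $j$ points in $[\lambda^j,\lambda^j+1]$. Each group
has diameter at most $2\lambda^{2M}$. Points of different groups are at distance
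$\Delta=\lambda^{2M+1}$.

Each $j\in\{1,\dots,2M\}$ indexes exactly one satellite. If $w$ is the largest
index in a group, the group has $(u+1)+(2w-u)=2w+1$ points. Each
$w\in\{M+1,\dots,2M\}$ arises in this way once, so $|P|=3M^2+2M$.

\emph{First family.} Put $T_0=\emptyset$. For $0\leq j\leq2M$, we claim that
$(j+1,\ P\setminus T_j,\ 2\lambda^{j-1})$ is an explanation. Any $j+1$ points
include one outside $T_j$, which gives Condition~2. Condition~1 is trivial for
$j=0$, so let $j\geq1$. It holds on the satellites of index greater than $j$.
In the group of $u$, the core and the satellites of index less than $j$ together
have diameter at most $2\lambda^{j-1}$. They contain $i+1$ points, where $i$ is
the least element of $\{u,2u,4u,\dots\}$ that is at least $j$. So Condition~1
holds there too.

\emph{Second family.} For $M+2\leq w\leq2M$, let $U_w$ be the union of the
groups with at least $2w+1$ points. Then $(2w+1,\ U_w,\ 2\lambda^{2M})$ is an
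explanation, since $r_{2w+1}=\Delta$ outside $U_w$.

This gives $(2M+1)+(M-1)=3M$ explanations. For $j\geq1$, the distance from $T_j$
to $P\setminus T_j$ is at least $(\lambda-2)\lambda^{j-1}>4C\lambda^{j-1}$. So
the $j$-th member of the first family is incompatible with all earlier ones. In
any pair that involves the second family, one ground truth meets a group that
the other misses. Their Hausdorff distance is then $\Delta>4C\lambda^{2M}$.
\end{proof}

\begin{lemma}\label{lem:markers}
Algorithm {\sf Sweep} is well defined and has the following properties.
\begin{enumerate}\itemsep0pt
\item[(a)] Right after a step $(k,\eps)$, every marker satisfies
$r_k(x_a)\leq\rho_a\leq\eps$, and every point of $S(k,\eps)$ is within
$\alpha\eps$ of a marker.
\item[(b)] If a marker has position $x$ and radius $\rho$, its ball stays inside
$B(x,\tau\rho)$ from then on.
\item[(c)] If the younger of two markers was created with radius $\eps$, their
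balls remain more than $(\alpha-2\tau)\eps$ apart from then on.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $k$ does not increase, $r_k(x_a)\leq\rho_a$ holds at the start of each
step by induction. So the moves are possible by Lemma~\ref{lem:known}. The while
loop ends because $S(k,\eps)$ is compact, and (a) follows.

A move from radius $\rho$ to radius $\rho'\leq\mu\rho$ has length at most
$\rho+\rho'\leq\tau(\rho-\rho')$. Summing over moves, any later position $x'$
and radius $\rho'$ satisfy $d(x,x')\leq\tau(\rho-\rho')$. As $\tau\geq1$, this
gives (b). When the younger marker in (c) is created, the two positions are more
than $\alpha\eps$ apart and both radii are at most $\eps$. So (c) follows
from~(b).
\end{proof}

\begin{lemma}\label{lem:count}
Let $\mu=1/4$ and $\alpha=34/3$, and let $t$ be a positive integer with
$3t^2\geq n$. Then markers are created at fewer than $2t$ distinct values $k>t$.
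\end{lemma}
\begin{proof}
Here $\tau=5/3$ and $\alpha-2\tau=8$. Suppose that steps $(k_j,\eps_j)$ with
$k_1>\dots>k_{2t}>t$ all create markers. Choose one marker created in each of
these steps, and let $z_j$ be its position at the end of the algorithm. Put
$R_j=(1+\tau)\eps_j=\frac83\eps_j$. Lemma~\ref{lem:markers}(a) and (b), applied
after the step $(k_j,\eps_j)$, and Lemma~\ref{lem:markers}(c) give
\begin{equation}\label{eq:facts}
|P\cap B(z_i,R_j)|\geq k_j\quad(i\leq j),\qquad\quad
d(z_i,z_j)>3R_j\quad(i<j).
\end{equation}

We will give each $z_i$ a label $\ell(i)\in\{i,\dots,2t\}$, using no label more
than twice, so that the radii $s_i=R_{\ell(i)}$ satisfy
\begin{equation}\label{eq:inv}
d(z_i,z_{i'})>\max\{s_i,s_{i'}\}+2\min\{s_i,s_{i'}\}\qquad(i\neq i').
\end{equation}
Suppose that this has been done for $z_1,\dots,z_{j-1}$ with labels below $j$,
and give $z_j$ the label $j$. Call $i<j$ a \emph{conflict} if \eqref{eq:inv}
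fails for the pair $i,j$. By \eqref{eq:facts}, a conflict has $s_i>R_j$. Hence
it satisfies $s_i\geq4R_j$ and $d(z_i,z_j)\leq s_i+2R_j$. Two conflicts $i,i'$
with $s_i\geq s_{i'}$ would give
\[
d(z_i,z_{i'})\leq s_i+s_{i'}+4R_j\leq s_i+2s_{i'},
\]
contrary to \eqref{eq:inv}. So there is at most one conflict $i$. If there is
one, change its label to $j$. This decreases $s_i$, so \eqref{eq:inv} persists
for the old pairs, and it now holds for the pair $i,j$ by \eqref{eq:facts}. The
label $j$ is used at most twice and is never assigned again.

At the end, the balls $B(z_i,s_i)$ are disjoint by \eqref{eq:inv}. The $k_j$ are
distinct integers greater than $t$, so \eqref{eq:facts} gives
\[
n\geq\sum_{i=1}^{2t}k_{\ell(i)}\geq2\big((t+1)+\dots+2t\big)=3t^2+t>n,
\]
a contradiction.
\end{proof}

Call a step \emph{critical} if it creates a marker or moves some marker for the
first time. The first step is critical. A \emph{phase} consists of a critical
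step and all following steps before the next critical one. The \emph{snapshot}
of a phase is the set of marker positions at its end. There are at most twice as
many phases as markers.

\begin{lemma}\label{lem:phase}
Let $\mu\leq1/10$ and $\alpha=2\tau+7\mu$. If $(k,K,\eps)$ is an explanation and
$(k,\eps)$ is a step, then the snapshot $Q$ of the phase containing that step
satisfies $\delta_H(Q,K)\leq(2+13\mu)\eps$.
\end{lemma}
\begin{proof}
We have $\tau\leq11/9$, $\alpha<3.2$ and $\alpha+\tau\mu\leq2+13\mu$. Let $x_a$
and $\rho_a$ refer to the moment right after the step $(k,\eps)$, and let $z_a$
be the position of $a$ at the end of the phase. No marker is created in between.
By Lemma~\ref{lem:markers}(a), every point of $K$ is within $\alpha\eps$ of some
$x_a$. By Condition~2, every $x_a$ is within $2\eps\leq\alpha\eps$ of $K$. So it
suffices to prove, for every $y\in K$ and every marker $a$, that
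\[
d(y,x_a)\leq\alpha\eps\ \Longrightarrow\ d(y,z_a)\leq(\alpha+\tau\mu)\eps.
\]
This is clear if $a$ does not move in the rest of the phase. If $\rho_a<\eps$,
then $\rho_a\leq\mu\eps$, and it follows from Lemma~\ref{lem:markers}(b).

In the remaining case $\rho_a=\eps$, and the phase contains a later step of
scale below $\eps$. Let $(k',\eps')$ be the first one. It is not critical, and
$\eps'\leq\mu\eps$. Since $r_{k'}(y)\leq r_k(y)\leq\eps$,
Lemma~\ref{lem:known} gives a point of $S(k',\eps')$ within $\eps+\eps'$ of $y$.
After the step $(k',\eps')$, that point is within $\alpha\eps'$ of some marker
$b$. By Lemma~\ref{lem:markers}(b),
\[
d(y,z_b)\leq\eps+(1+\alpha+\tau)\eps'\leq2\eps.
\]
We finish by showing that $b=a$. Suppose not. Going through $x_a$ and $y$, we
get
\[
d(z_a,z_b)\leq(\tau+\alpha+2)\eps<7\eps.
\]
Let $c$ be the younger of $a$ and $b$. The radius of a marker is the smallest
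scale seen since its creation, so $\rho_c\geq\rho_a$, and thus $\rho_c=\eps$.
Hence the step $(k',\eps')$ moves $c$ from radius $\eps$ to radius $\eps'$. As
this step is not critical, $c$ has moved before, so it was created with radius
at least $\eps/\mu$. Lemma~\ref{lem:markers}(c) now gives
$d(z_a,z_b)>7\mu\cdot\eps/\mu=7\eps$, a contradiction.
\end{proof}

\myparagraph{Putting everything together.}
For (i), we may assume $n\geq5$. Take the largest $M$ with $3M^2+2M\leq n$. Then
$3n<(3M+4)^2$, and Lemma~\ref{lem:nested} gives
$\LN_C(n)\geq3M>\sqrt{3n}-4$.

For (ii), let $\eps_k$ be the least number of the form $4^j$, $j\in\Z$, that is
at least $e_k$. Run {\sf Sweep} on $(n,\eps_n),\dots,(2,\eps_2)$ with the
constants of Lemma~\ref{lem:count}. Let $Q_k$ consist of the \emph{final}
positions of the markers that exist after the step $(k,\eps_k)$. An explanation
$(k,K,\eps)$ with $k\geq2$ has $\eps_k<4\eps$. By Lemmas~\ref{lem:known}
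and~\ref{lem:markers} and Condition~2, all $y\in K$ and $z\in Q_k$ satisfy
\[
d(y,Q_k)\leq\eps+(1+\alpha+\tau)\eps_k=\eps+14\eps_k\leq57\eps,\qquad
d(z,K)\leq(\tau+1)\eps_k+\eps\leq12\eps.
\]
Explanations with $k=1$ are served by $P$. The set $Q_k$ changes only when a
marker is created. With $t=\lceil\sqrt{n/3}\,\rceil$, this happens for at most
$t-1$ values $k\leq t$ and, by Lemma~\ref{lem:count}, for at most $2t-1$ values
$k>t$. So the list has at most $3t-1\leq\sqrt{3n}+2$ members.

For (iii), put $\mu=\delta/26$. Let $s$ be the least positive integer for which
$q=\mu^{-1/s}$ is at most $1+\delta/5$, so that
$s=O(\delta^{-1}\log(2/\delta))$. Let $t=\lceil\sqrt{sn}\,\rceil$. First put the
sets $S(k,e_k)$ with $k\leq t$ in the list. They serve all explanations with
$k\leq t$. One of them is $P$, which also serves, with accuracy $2$, all
explanations with $\eps\geq\diam P$.

Next consider the finitely many pairs $(k,q^j)$ with $k>t$, $j\in\Z$ and
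$e_k\leq q^j\leq q\diam P$. Split them into $s$ classes according to
$j\bmod s$, and sort each class by nonincreasing $k$. Run {\sf Sweep} on each
class with $\alpha=2\tau+7\mu$, and add all snapshots to the list. In each run
the final balls are disjoint and contain more than $t$ points each. So the list
has at most $t+2sn/t=O(\sqrt{sn})$ members. Any explanation not yet served
remains an explanation when $\eps$ is rounded up to a power of $q$, and it then
corresponds to a step. By Lemma~\ref{lem:phase}, it is served with accuracy
$(2+\delta/2)(1+\delta/5)\leq2+\delta$.
\hspace*{\fill}$\blacksquare$

\medskip
As in Section~\ref{sec:rms}, neither low dimension nor uniformity at one scale
changes the order of growth.

\begin{proposition}\label{prop:nnline}
For every $C>0$ and every integer $m\geq2$, there is a set of $3m(m-1)/2$ points
in $\X=\R$ with $m-1$ pairwise $C$-incompatible uniform explanations.
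\end{proposition}
\begin{proof}
Place blocks of consecutive integers of sizes $m,1,m,2,\dots,m,m-1$ from left to
right, more than $2Cm$ apart. For $2\leq k\leq m$, let $K_k$ be the union of the
blocks of size at least $k$. Then $r_k\leq k-1$ on $K_k$, and $r_k\geq(k-1)/2$
everywhere. An interval containing $k$ input points either meets two adjacent
blocks or contains $k$ points of one block. In both cases it meets $K_k$, so
$d(x,K_k)\leq r_k(x)$ for all $x$. Thus $(k,K_k,k-1)$ is a uniform explanation.
Any two of the sets $K_k$ differ by a block, so their Hausdorff distance exceeds
$2Cm$.
\end{proof}

\section{The threshold at accuracy two}
\label{sec:two}

Two explanations with the same $k$ satisfy $\delta_H(K,K')\leq\eps+\eps'$, so
for $C\geq1$ they are never $C$-incompatible. The lower bounds in this section
use a different argument. We build many ground truths for one $k$ and show that
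a candidate can serve only a small fraction of them.

\begin{proposition}\label{prop:below}
For either distance and every $0<C<2$, there is a $k$ with the following
property. For $P=\{1,\dots,n\}\subset\R$, serving all uniform explanations with
parameter $k$ with accuracy $C$ takes $2^{\Omega(n)}$ candidates.
\end{proposition}
\begin{proof}
Let $\gamma=\sqrt{(k^2-1)/12}$ for the $k$-distance and $\gamma=(k-1)/2$ for the
$k$-th NN-distance. Put $\eps=\gamma+\frac12$ and
$h=\gamma+\eps=2\eps-\frac12$. Fix $k\geq2$ so large that $h-1>C\eps$.

We have $g_k\geq\gamma\geq\eps/2$ everywhere, and $g_k=\gamma$ at the midpoint
of any $k$ consecutive points of $P$. Let $a$ and $b$ be the first and last of
these midpoints. By the Lipschitz property, $g_k\leq\eps$ on $[a,b]$. The mean
of any $k$ points of $P$ lies in $[a,b]$, so $g_k(x)\geq d(x,[a,b])$ for all
$x$. Therefore, if $K$ is obtained from $[a,b]$ by removing disjoint open
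subintervals of length $2h$, then $(k,K,\eps)$ is a uniform explanation.

Choose $w=\Omega(n)$ closed intervals $J_1,\dots,J_w\subset[a,b]$ of length
$8\eps$, more than $4\eps$ away from each other and from $a$ and $b$. For each
choice $c$ of integers $c_j\in J_j$, let
$K_c=[a,b]\setminus\bigcup_j(c_j-h,c_j+h)$. Suppose that $Q$ serves some $K_c$.
The midpoint of $J_j$ is within $h+C\eps<4\eps$ of $Q$. So $Q$ has a point in
$J_j$, and this point is within $1$ of an integer $u_j\in J_j$. If $c'_j=u_j$,
that point is at distance at least $h-1>C\eps$ from $K_{c'}$. Hence $Q$ serves
at most a fraction $\big(1-\frac1{8\eps+1}\big)^w$ of these ground truths.
\end{proof}

At $C=2$, one candidate can serve all explanations with a given $k$. In the next
example it can do so for only one of $m$ values of $k$.

\begin{lemma}\label{lem:rmstwo}
For every integer $m\geq1$, $L_2(5m)\geq m$.
\end{lemma}
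\begin{proof}
Let $P=W\cup\{z_1,\dots,z_m\}$ with $|W|=4m$. The space $\X$ has one further
point $x_T$ for each $T\subseteq W$ with $1\leq|T|\leq m$. We say that $z_t$ and
the points $x_T$ with $|T|=t$ have \emph{level} $t$. Put $\eta=1/(10m)$. Join
$x_T$ to $z_{|T|}$ by an edge of length $3/4$, and to each point of $T$ by an
edge of length $1+\eta$. Take the shortest path metric, truncated at $2+2\eta$.
Apart from the edges, the only nonzero distances below $2+2\eta$ are
$d(x_T,x_{T'})=3/2$ for $|T|=|T'|$, and $d(z_t,w)=7/4+\eta$ for $w\in W$.

For $1\leq t\leq m$ and $U\subset W$ with $|U|=2m$, let
$K_{t,U}=\{x_T:T\subseteq U,\ t\leq|T|\leq m\}$. We claim that
$(t+1,K_{t,U},1)$ is an explanation. If $|T|=s\geq t$, then
\[
d_{P,t+1}(x_T)^2\leq d_{P,s+1}(x_T)^2=\frac{9/16+s(1+\eta)^2}{s+1}\leq1,
\]
which gives Condition~1. Condition~2 holds at all these points $x_T$, since
$d(x_T,K_{t,U})\leq3/2$ and $d_{P,t+1}(x_T)\geq3/4$. If $|T|=s<t$, then
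\[
d_{P,t+1}(x_T)^2\geq\frac{s+4(t-s)}{t+1}\geq1+\frac2{m+1}\geq(1+2\eta)^2.
\]
If $p\in P$, then
$d_{P,t+1}(p)^2\geq\frac t{t+1}\cdot\frac{49}{16}\geq(1+2\eta)^2$. In these two
cases Condition~2 holds because $\X$ has diameter $2+2\eta$.

Suppose that a $2$-accurate list has fewer than $m$ members. Then some
$t\in\{1,\dots,m\}$ is not the lowest level present in any member. Let $Q$ be a
member that serves $K_{t,U}$. It has no point of level below $t$ and no point of
$W\setminus U$. By the choice of $t$, it has no point of level $t$ either. To
come within distance $2$ of every $x_T$ with $T\subseteq U$ and $|T|=t$, it must
meet every such $T$. So $Q\cap W$ is a subset of $U$ with more than $m$ points.
For a fixed $Q$, this holds for at most a fraction $2^{-m}$ of the sets $U$. The
list therefore has at least $2^m>m$ members, a contradiction.
\end{proof}

For the $k$-th NN-distance, a logarithmic factor can be saved.

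\begin{lemma}\label{lem:vitali}
For every integer $t\geq1$, $\LN_2(n)\leq t+2^{n/t}$.
\end{lemma}
\begin{proof}
For each $t$-element set $T\subseteq P$, let $B(c_T,\rho_T)$ be a smallest ball
containing it. Scan these sets by increasing $\rho_T$, and select each one that
is disjoint from those already selected. At most $n/t$ are selected. List all
nonempty sets of their centers, together with $S(k,e_k)$ for $k<t$.

Let $(k,K,\eps)$ be an explanation with $k\geq t$, and let $x\in K$. The ball
$B(x,\eps)$ contains some $T$, and $\rho_T\leq\eps$. This $T$ meets a selected
$T'$ with $\rho_{T'}\leq\eps$, so $d(x,c_{T'})\leq2\eps$. Hence the set of
selected centers within $2\eps$ of $K$ serves $(k,K,\eps)$.
\end{proof}

The matching construction is given in Appendix~\ref{app:gadget}.

\begin{lemma}\label{lem:gadget}
Let $m\geq2$ and $G\geq1$ be integers, let $N=\lceil\log_{7/6}m\rceil$, and let
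$C<2+\frac1{5m}$. Then $\LN_C(14NmG^2)\geq Gm$.
\end{lemma}

\begin{theorem}\label{thm:two}
We have $L_2(n)=\Theta(n)$ and $\LN_2(n)=\Theta(n/\log n)$. Moreover, for
$0<\delta\leq1/12$ and $n$ large enough in terms of $\delta$,
\[
\LN_{2+\delta}(n)=\Omega\left(\sqrt{\frac n{\delta\log(1/\delta)}}\right),
\]
with an absolute constant.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:known} and~\ref{lem:rmstwo} give
$\lfloor n/5\rfloor\leq L_2(n)\leq n$. For $\LN_2(n)$, apply
Lemma~\ref{lem:vitali} with $t=\lceil2n/\log n\rceil$, and
Lemma~\ref{lem:gadget} with $G=1$ and the largest $m$ such that $14Nm\leq n$.
For the last claim, apply Lemma~\ref{lem:gadget} with
$m=\lfloor1/(6\delta)\rfloor$ and $G=\lfloor\sqrt{n/(14Nm)}\rfloor$.
\end{proof}

For large $n$, the dependence on $\delta$ in Theorem~\ref{thm:nn}(iii) is
therefore optimal up to a factor $O(\log(2/\delta))$.

\section{Discussions}
\label{sec:discussion}

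Our examples for $C=2$ and for the constant $\sqrt3$ are finite metric spaces,
and we do not know the corresponding answers in Euclidean spaces. Embedding the
examples would not be enough, because Condition~2 must also hold at the points
between the clusters.

The number $57$ has not been optimized. It cannot be replaced by every $C>2$,
since Theorem~\ref{thm:two} shows that the coefficient of $\sqrt n$ tends to
infinity as $C$ decreases to $2$. From which accuracy on is the length
$(1+o(1))\sqrt{3n}$?

Finally, we have considered only the non-adaptive sampling condition. It would
be interesting to know the list length under the adaptive condition
of~\cite{BDWW}, where the feature size function is unknown as well.

\appendix

\section{Missing details from Section~\ref{sec:two}}
\label{app:gadget}

\paragraph*{Proof of Lemma~\ref{lem:gadget}.}
Let $F=\{0,1,3\}\subset\Z_7$. We use only that $0\in F$ and that
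$-F=\{0,4,6\}$ is not a translate of $F$. For $1\leq i\leq m$, put
$\eps_i=1+\frac i{4m}\in(1,\frac54]$. The assumption on $C$ gives
\begin{equation}\label{eq:gap}
C\eps_i<3\qquad\text{and}\qquad C\eps_i<\eps_i+\eps_j\quad(j>i).
\end{equation}

\emph{The space.} A \emph{gadget of rank $h$} contains, for each \emph{type}
$v\in\Z_7$, an ordered \emph{cloud} $W_v$ of $(h+1)m$ points and \emph{centers}
$x_{v,1},\dots,x_{v,m}$. The center $x_{v,i}$ has \emph{level} $i$. The space
$\X$ consists of $N$ gadgets of each rank $h=1,\dots,G$, and $P$ is the union of
all clouds. Thus $|P|=7Nm\cdot G(G+3)/2\leq14NmG^2$. Within a gadget of rank
$h$, we set the following distances between distinct points:
\begin{itemize}\itemsep0pt
\item $x_{v,i}$ is at distance $\eps_i$ from each of the first $hm+i$ points of
$W_v$;
\item two points of the same cloud are at distance $2$;
\item $d(x_{u,i},x_{v,j})=\eps_i+\eps_j$ if $i=j$, or if $i<j$ and $v\in u+F$.
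\end{itemize}
All other pairs of distinct points of $\X$ are at distance $3$.

Distances of the first kind exceed $1$, and all others lie in $[2,3]$. So the
triangle inequality needs checking only for two sides of the first kind. The
third side then joins two points of one cloud, or two centers of one type in one
gadget, and the inequality holds in both cases.

\emph{The explanations.} Fix a rank $h$, a level $i$ and a vector
$a\in\Z_7^N$. The set $K_{h,i,a}$ consists of the centers $x_{u,i}$ with
$u\notin a_l+F$ in the $l$-th gadget of rank $h$, for each $l$, together with
all centers of level $1$ in the gadgets of higher rank. We claim that
$(k,K_{h,i,a},\eps_i)$ is an explanation for $k=hm+i$.

Condition~1 is immediate. Condition~2 holds wherever $r_k\geq2$, since $\X$ has
diameter $3$. The other points are the centers $x_{v,j}$ of rank above $h$, and
those of rank $h$ with $j\geq i$. They have $r_k(x_{v,j})=\eps_j$. In the first
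case, $x_{v,1}$ is in $K_{h,i,a}$ and is within $\eps_j+\eps_i$ of $x_{v,j}$. In
the second case, let $x_{v,j}$ lie in the $l$-th gadget of rank $h$. The
three-element sets $v-F$ and $a_l+F$ differ, so there is
$u\in(v-F)\setminus(a_l+F)$. Then $x_{u,i}$ is in $K_{h,i,a}$ and is within
$\eps_j+\eps_i$ of $x_{v,j}$. This proves the claim.

\emph{The count.} Define the rank of a candidate as the lowest rank of a gadget
that it meets. By \eqref{eq:gap}, a candidate that serves $K_{h,i,a}$ has rank
$h$, meets all $N$ gadgets of rank $h$, and has no center of level above $i$ in
them. It suffices to show that a $C$-accurate list has at least $m$ members of
each rank $h$.

Suppose it has fewer. Then there is a level $i$ which, for no member of rank
$h$, is the highest level of its centers in the gadgets of rank $h$. Let $Q$ be
a member that serves $K_{h,i,a}$ for some $a$. In the gadgets of rank $h$, it
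contains only cloud points and centers of level below $i$. Choose a point of $Q$
in the $l$-th of these gadgets, and let $u_l$ be its type. This point is at
distance $3$ from every center of level $i$ whose type is outside $u_l+F$. So if
$a'_l=u_l$, it is at distance $3$ from $K_{h,i,a'}$, and $Q$ does not serve
$K_{h,i,a'}$.

Hence each member serves $K_{h,i,a}$ for at most $6^N$ of the $7^N$ vectors $a$.
The list must then have at least $(7/6)^N\geq m$ members of rank $h$, a
contradiction.
\hspace*{\fill}$\blacksquare$

\end{document}
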